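\documentclass[12pt]{amsart}
\usepackage{amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\W}{\tilde W_h}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\slip}{slip}
\DeclareMathOperator{\err}{err}

\title[Optimal transport on polycrystalline partitions]{Optimal transport over nonholonomic systems via generators on polycrystalline partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The set-oriented method of Elamvazhuthi and Grover turns a control system and a partition of its phase space into a convex transport problem on a graph. We ask whether the partition can be chosen so that the graph obeys the nonholonomic constraints of the system. For driftless bracket-generating systems on the torus, this is impossible cell by cell, but possible in the limit. We first prove a discrete Frobenius theorem: every fine shape-regular partition has edges along which mass moves at order-one speed in a forbidden direction. We then construct, for every such system, shape-regular Voronoi partitions on which the unmodified graph cost converges uniformly to the sub-Riemannian Wasserstein distance. They consist of grains of rotated cubes separated by purely unrectifiable walls, which mass can cross but cannot follow. Cartesian grids give the correct limit if and only if the cometric of the system is diagonal. In particular, they do so for the Grushin system, but not for the unicycle.
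\end{abstract}

\maketitle

\section{Introduction}

Set-oriented methods describe transport in a dynamical system by cutting the phase space into cells and recording the exchange of mass between them. In continuous time, the exchange rates are fluxes through the faces of the cells, and they form the generator of a Markov chain \cite{FJK}. The partition is usually regarded as a matter of resolution and efficiency. Once the rates are controlled and optimized, it also determines which motions are available.

We study this issue for systems of the form
\begin{equation}\label{eq:sys}
\dot x(t)=\sum_{i=1}^n u_i(t)g_i(x(t)).
\end{equation}
Steering a distribution of such agents with least quadratic effort is the sub-Riemannian optimal transport problem \cite{AL,FR}. Elamvazhuthi and Grover \cite{EG} discretize it by forming generators for the fields $\pm g_i$ and placing a separate control on every edge of the resulting graph. They show that controllability passes to the graph, and give a heuristic argument that the graph cost converges to the continuous one.

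However, a single field $g_i$ usually sends mass through several faces of a cell, and the edge controls can choose among them. The graph may therefore move in directions that no agent can. Since the partition is the only free input of the method, we ask: \emph{can the phase space be partitioned so that the graph obeys the constraints of the system, and its cost converges to the true cost?} For an integrable constraint one would place faces along the leaves. A nonholonomic constraint has no leaves.

Convergence of transport distances on graphs \cite{Maas,Sol} has been studied extensively for unconstrained motion. It holds on the discrete torus \cite{GM} and on suitable point clouds \cite{GT}. Closest to our work is Ref.~\cite{GKM}, where convergence on finite-volume meshes is proved under an isotropy condition on every cell, and disproved when that condition fails throughout an open set. Periodic and stationary random graphs are treated by homogenization in Refs.~\cite{GKMP,GK}, and a general convergence framework is given in Ref.~\cite{Lav}. In the quadratic transport problems of these works, the limiting metric is Riemannian or Finsler. For control systems there are finite-difference algorithms \cite{ELLO} and convergent entropic regularizations \cite{AEG}, which do not address the choice of partition. It is also classical that a fixed lattice stencil cannot reproduce arbitrary anisotropy with non-negative weights \cite{MW}, but this leaves open partitions adapted to the system.

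\medskip
\paragraph{\textbf{Contributions:}}
We answer the question for all smooth bracket-generating systems of the form of Eq.~(\ref{eq:sys}) on the torus. Theorem~\ref{thm:slip} shows that near a point where the system is underactuated with constant rank, every fine shape-regular partition has edges that violate the constraint at order one. Hence the analogue of the isotropy condition of Ref.~\cite{GKM} can never hold, and the error is at least of order $\sqrt h$, where $h$ is the cell size.

Our main result, Theorem~\ref{thm:main}, shows that convergent shape-regular partitions nevertheless exist, with no restriction on dimension, rank or step. Their cells are convex, and all but a vanishing fraction are congruent cubes. It is not enough to confine the remaining cells to a small volume, since mass can concentrate there. We place them near a set along which no curve of finite length can travel. To our knowledge, this is the first convergence theorem for the method of Ref.~\cite{EG} under nonholonomic constraints. The same analysis identifies the limit on Cartesian grids (Theorem~\ref{thm:cart}).

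Several ideas are borrowed. Integrating smooth fluxes over faces, and comparing the edge mobility with the arithmetic mean, follow Refs.~\cite{GKM,GKMP}. Surfaces without rectifiable curves were constructed in Ref.~\cite{Bishop}, and the negligibility of purely unrectifiable sets for Lipschitz maps is a known theme \cite{Bate}. Our walls come from a classical lacunary series argument. Theorem~\ref{thm:slip} is motivated by the description of dislocations as failures of integrability of a layering \cite{ES}, and its last step is the familiar absence of horizontal Lipschitz surfaces \cite{AK}.

\section{Background and Mathematical Preliminaries}

\subsection{Optimal Transport in Driftless Control Systems}
Let $M=(\R/2\pi\Z)^d$. We write $\Ball(x,r)$ for closed Euclidean balls, and $x'-x$ for the shortest vector joining nearby points. Throughout, $g_1,\dots,g_n$ are smooth vector fields whose iterated Lie brackets, together with the fields themselves, span $\R^d$ at every point. Set
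\[
\Delta_x=\operatorname{span}\{g_i(x)\},\qquad G(x)=\sum_i g_i(x)g_i(x)^\intercal .
\]
The matrix $G$ is the \emph{cometric}. The distance $d_G(x,x')$ is the infimum of $\|u\|_{L^2(0,1)}$ over controls steering $x$ to $x'$ in unit time. By reparametrization, one may take $|u|$ constant. By the Chow--Rashevskii theorem, $d_G$ is finite and continuous, so that
\[
\omega(t):=\sup\{d_G(x,x'):|x-x'|\le t\}\to0\quad\text{as }t\to0.
\]
We denote by $W_G$ the $2$-Wasserstein distance of $d_G$. It metrizes weak convergence.

A trajectory from $x$ to $x'$ satisfies $x'-x=\sum_i(\int u_i\,dt)g_i(x)+O(\|u\|_{L^2}^2)$. Consequently,
\begin{gather}
\dist(x'-x,\Delta_x)\le C\,d_G(x,x')^2,\label{eq:vertical}\\
\limsup_{x'\to x}\frac{|\xi\cdot(x'-x)|^2}{d_G(x,x')^2}=\xi^\intercal G(x)\xi\qquad(\xi\in\R^d).\label{eq:recover}
\end{gather}

We will use the superposition principle \cite[Lemma 8.1.2, Theorem 8.2.1]{AGS}. Suppose probability measures $\rho_t$ solve $\partial_t\rho+\nabla\cdot(\rho V)=0$ weakly, with $\int_0^1\!\int|V|^2d\rho_t\,dt<\infty$. Then $\rho_t$ has a weakly continuous version, which is the law at time $t$ of a random absolutely continuous curve satisfying $\dot p=V(t,p)$ a.e. This applies on $M$ by embedding it in $\R^{2d}$.

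\subsection{Generators and Transport on Graphs}
Partition $M$ into closed cells $B_v$, $v\in\mathcal V$, with disjoint interiors and piecewise smooth Lipschitz boundaries. There is an edge $e=(v\to w)$ whenever the face $\sigma_e=B_v\cap B_w$ has positive area. Its unit normal $\nn_e$ points into $B_w$, and $\bar e$ is the reversed edge. The rates of Ref.~\cite{EG} are
\[
A_i^\pm(e)=\frac1{|B_w|}\int_{\sigma_e}\max\{\pm g_i\cdot\nn_e,0\}.
\]
Given momenta $J_i^\pm(t,e)\ge0$, a probability vector $\mu(t,\cdot)$ on $\mathcal V$ evolves by
\begin{equation}\label{eq:adv}
\dot\mu(t,v)=\sum_{e=(w\to v)}F(t,e)-\sum_{e=(v\to w)}F(t,e),\qquad F=\sum_{i,\pm}A_i^\pm J_i^\pm .
\end{equation}
The squared graph cost is the infimum of $\int_0^1\sum_{e,i,\pm}J_i^\pm(t,e)^2/\hat\mu(t,e)\,dt$ over solutions with given endpoints. Here $\hat\mu(e)$ is the harmonic mean of the masses at the two ends of $e$, and $0/0=0$. Minimizing over $J$ for fixed $F\geq0$ gives
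\begin{equation}\label{eq:cost}
\tilde W(\mu_0,\mu_1)^2=\inf_{\mu,F}\int_0^1\sum_e\frac{F(t,e)^2}{a(e)^2\hat\mu(t,e)}\,dt,
\qquad a(e)^2=\sum_{i,\pm}A_i^\pm(e)^2 .
\end{equation}

\begin{remark}
We keep the rates in Eq.~(\ref{eq:adv}), as in the controlled advection equation of Ref.~\cite{EG}; they are not displayed in its matrix form there. All our proofs remain valid if the rates are normalized by $|B_v|$ instead of $|B_w|$.
\end{remark}

The cost $\tilde W$ need not be symmetric. It satisfies the triangle inequality, by rescaling time and concatenating. Write $\tilde W(v,w)=\tilde W(\delta_v,\delta_w)$. Joint convexity gives, for every coupling $\varpi$ of $\mu_0$ and $\mu_1$,
\begin{equation}\label{eq:convex}
\tilde W(\mu_0,\mu_1)^2\le\sum_{v,w}\varpi(v,w)\tilde W(v,w)^2 .
\end{equation}
Moving mass across one edge with $\mu(t,w)=\sin^2(\pi t/2)$ gives
\begin{equation}\label{eq:edge}
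\tilde W(v,w)\le\frac{\pi}{\sqrt2\,a(e)},\qquad e=(v\to w).
\end{equation}

\section{Problem Setup and Choice of Partition}

\subsection{Formulation of the Consistency Problem}

\begin{definition}
A family of partitions $P_h$, $h\to0$, with marked points $x_v$ is \textbf{regular} if, for a fixed $\zeta\in(0,\frac12]$, all cells satisfy
\[
\Ball(x_v,\zeta h)\subset B_v\subset\Ball(x_v,h/\zeta),\qquad \operatorname{area}(\partial B_v)\le h^{d-1}/\zeta .
\]
Let $\W$ be the graph cost of $P_h$, and identify $\mu$ with $\sum_v\mu(v)\delta_{x_v}$. The family is \textbf{consistent} if
\[
\err_h:=\sup_{\mu_0,\mu_1}\big|\W(\mu_0,\mu_1)-W_G(\mu_0,\mu_1)\big|\to0 .
\]
\end{definition}

The supremum includes measures on the boundary of the simplex. From now on, families are regular and $h$ is small. Unless stated otherwise, constants depend only on the system and $\zeta$. A ball of radius $O(h)$ meets a bounded number of cells, and
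\begin{equation}\label{eq:weights}
a(e)\asymp a(\bar e)\asymp h^{-d}\sum_i\int_{\sigma_e}|g_i\cdot\nn_e|\le C/h .
\end{equation}
There is no positive lower bound on $a(e)$. In its place we use the following estimate, obtained by carrying a cell-sized packet of mass along a flow.

\begin{lemma}\label{lem:packet}
Let $X_t$, $0\le t\le1$, be a bounded vector field, measurable in $t$, smooth and $\Lambda$-Lipschitz in $x$. Let $p(t)$ be its trajectory from $x_v$. There is a probability density $\rho$ supported in $\Ball(p(1),e^\Lambda\zeta h)$ with the following properties.
\begin{enumerate}
\item If $|p(1)-x_w|\le\zeta h/2$, then $\rho(B_w)\ge1/C_\Lambda$.
\item Suppose $f:\mathcal V\to\R$ satisfies
$|f(w')-f(w)|\int_{\sigma_e}|X_t\cdot\nn_e|\le\kappa h^d$
whenever the face of $e=(w\to w')$ meets $\Ball(p(t),e^\Lambda\zeta h)$. Then
\[
\Big|\sum_wf(w)\rho(B_w)-f(v)\Big|\le C_\Lambda\kappa .
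\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth probability density supported in the unit ball and positive at the origin. Rescale it to $\Ball(x_v,\zeta h)$, let $\rho_t$ be its image under the flow, and put $\rho=\rho_1$. The flow maps are $e^\Lambda$-bi-Lipschitz. Thus $\rho_t$ is supported in $\Ball(p(t),e^\Lambda\zeta h)$, is at most $C_\Lambda h^{-d}$, and is at least $h^{-d}/C_\Lambda$ on $\Ball(p(t),h/C_\Lambda)$. This gives (1). By the divergence theorem,
\[
\frac d{dt}\sum_wf(w)\rho_t(B_w)=\frac12\sum_{e=(w\to w')}\big(f(w')-f(w)\big)\int_{\sigma_e}\rho_tX_t\cdot\nn_e .
\]
At most $C_\Lambda$ terms are non-zero, and each is bounded by $C_\Lambda\kappa$. This gives (2).
\end{proof}

The first consequence is a quantitative form of the strong connectivity obtained in Ref.~\cite{EG}.

\begin{proposition}\label{prop:apriori}
For every regular family, $\W\le CW_G$.
\end{proposition}

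\begin{proof}
Steer $x_v$ to $x_w$ by a control with $|u|\le2d_G(x_v,x_w)$. Apply Lemma~\ref{lem:packet} to $X_t=\sum_iu_i(t)g_i$ and $f=\min\{\W(v,\cdot),N\}$. The constant $\Lambda$ is bounded because $d_G$ is. By Eqs.~(\ref{eq:edge}) and (\ref{eq:weights}), we may take $\kappa=Cd_G(x_v,x_w)$; faces with $a(e)=0$ carry no flux. Since $f\ge0$ and $f(v)=0$, we get $f(w)\le Cd_G(x_v,x_w)$. Let $N\to\infty$ and use Eq.~(\ref{eq:convex}).
\end{proof}

\subsection{Obstructions due to Nonholonomic Constraints}

We begin by excluding the usual box and simplicial grids.

\begin{theorem}\label{thm:normals}
Suppose $\Delta_x\ne\R^d$ on a non-empty open set. Then no regular family of polyhedral partitions whose face normals lie in a fixed finite set is consistent.
\end{theorem}

\begin{proof}
A fixed vector $\nu\neq0$ cannot be orthogonal to all $g_i$ on an open set, since it would then be orthogonal to all brackets. Hence the given open set contains a ball on which $\sum_i|g_i\cdot\nu|$ is bounded below for each of the finitely many normals. There, $\operatorname{area}(\sigma_e)\le C'h^da(e)$, with $C'$ independent of $h$. Repeating the previous proof with the constant field $X=x_w-x_v$ gives $\W(v,w)\le C''|x_w-x_v|$ on a smaller ball. Consistency would give $d_G(x,x')\le C''|x'-x|$ there, contradicting Eq.~(\ref{eq:vertical}).
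\end{proof}

One may still hope to enforce the constraint by adapting every face to $\Delta$. To measure how well this can be done, we use the forbidden velocity produced by a unit control on an edge.

\begin{definition}
The \textbf{slip} of an edge $e=(v\to w)$ is
\[
\slip(e)=a(e)\dist(x_w-x_v,\Delta_{x_v}).
\]
\end{definition}

By Eq.~(\ref{eq:weights}), slips are bounded uniformly in $h$. The next theorem shows that the order of this bound cannot be improved by any choice of cells and marked points.

\begin{theorem}\label{thm:slip}
Suppose $\Delta$ has constant rank less than $d$ near $x_*$. For a regular family, let $s_h(R)$ be the largest slip of an edge $(v\to w)$ with $x_v\in\Ball(x_*,R)$.
\begin{enumerate}
\item For every $R>0$, $\liminf_{h\to0}s_h(R)>0$. Moreover, $\liminf_{h\to0}h^{-1/2}\err_h>0$.
\item If the family is consistent, then $\liminf_{h\to0}s_h(R)\ge\epsilon_0$ for every $R>0$, where $\epsilon_0>0$ depends only on the system, $x_*$ and $\zeta$.
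\end{enumerate}
\end{theorem}

The proof is given in the appendix. It shows that cells with small slip assemble into sheets, which in the limit would be integral surfaces.

\begin{remark}
The counterpart of the isotropy condition of Ref.~\cite{GKM} is
\[
\frac12\sum_{e=(v\to w)}a(e)^2(x_w-x_v)(x_w-x_v)^\intercal\le G(x_v)+o(1)I\quad\text{uniformly in }v .
\]
Testing with vectors orthogonal to $\Delta_{x_v}$ shows that it forces all slips to zero. By part (1), it is unattainable. By part (2), a consistent family must even have defects of a fixed strength in every small ball about $x_*$.
\end{remark}

\subsection{Construction of Polycrystalline Partitions}\label{sec:construct}

\begin{theorem}\label{thm:main}
For every smooth bracket-generating system on $M$, there is a consistent regular family of Voronoi partitions. Its constant $\zeta$ depends only on $d$, and the total volume of the cells that are not cubes of side $h$ tends to zero.
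\end{theorem}

We describe the partitions here, and prove their consistency in Section~\ref{sec:conv}.

\begin{definition}
A closed set $S\subset M$ is \textbf{purely unrectifiable} if every absolutely continuous curve $p$ satisfies $\dot p=0$ a.e.\ on $p^{-1}(S)$.

A regular family is \textbf{polycrystalline} with wall $S$ if $S$ is purely unrectifiable and $M\setminus S$ is a finite disjoint union of open sets, called \textbf{grains}, with the following property. Each grain has an orthonormal basis $b_1,\dots,b_d$ such that, for every compact subset of the grain and all small $h$, the cells meeting that subset belong to one cubic grid with side $h$ and axes $b_k$, and are marked at their centers.
\end{definition}

Applying the definition to lines shows that $S$ has zero volume.

\medskip
\paragraph{\textbf{Construction of the Wall:}}
Let $k(m)\in\{1,\dots,d\}$ be congruent to $m$ modulo $d$. For a large integer $N$ and $\delta=2\pi/N$, define
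\begin{equation}\label{eq:wall}
\psi(x)=\sum_{m\ge1}\frac{\cos\big((m!)^2x_{k(m)}\big)}{m!},\qquad
S=\bigcup_{k=1}^d\{x\in M:\ x_k+\delta\psi(x)\in\delta\Z\}.
\end{equation}
The grains are the non-empty sets
\[
\Omega_j=\{x:\ x_k+\delta\psi(x)\in(\delta j_k,\delta j_k+\delta)\bmod 2\pi\ \text{ for all }k\},\qquad j\in(\Z/N\Z)^d .
\]
They need not be connected. Since $|\psi|<2$, their diameters are at most $r:=5\sqrt d\,\delta$, which we take less than $1$.

\begin{lemma}
The set $S$ in Eq.~(\ref{eq:wall}) is purely unrectifiable.
\end{lemma}

\begin{proof}
Lift $p$ to $\R^d$. It suffices to treat one set $E=\{t:p_k(t)+\delta\psi(p(t))=c\}$. Suppose that $t_0\in E$ is a density point at which $p$ is differentiable and $\dot p_l(t_0)\ne0$ for some $l$. Let $m\to\infty$ with $k(m)=l$, and put
\[
\lambda=(m!)^2,\qquad I_m=\Big[t_0,\ t_0+\frac{2\pi}{\lambda|\dot p_l(t_0)|}\Big].
\]
On $I_m$, the phase $\lambda p_l(t)$ differs by $o(1)$ from an affine function that runs through a full period. Hence $|\cos\lambda p_l(t)-\cos\lambda p_l(t_0)|\ge\frac14$ on at least a third of $I_m$. By density, this holds at some $t_m\in E\cap I_m$. Also $|p(t_m)-p(t_0)|=O(1/\lambda)$.

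Between $t_0$ and $t_m$, the $m$th term of $\psi\circ p$ changes by at least $1/(4\,m!)$. The other terms change in total by at most
\[
O\Big(\lambda^{-1}\sum_{i<m}i!\Big)+2\sum_{i>m}\frac1{i!}=o(1/m!).
\]
But $t_0,t_m\in E$ forces $\psi\circ p$ to change by $O(1/\lambda)=o(1/m!)$, a contradiction.
\end{proof}

\paragraph{\textbf{Construction of the Cells:}}
In each grain choose a point $c$, and let $b_1,\dots,b_d$ be orthonormal eigenvectors of $G(c)$. Keep the points of the lattice $c+h\sum_k\Z b_k$, taken in a chart around $c$, that lie in this grain at distance at least $h$ from $S$. A segment joining different grains meets $S$, so all the points kept are $h$-separated. Now add points one at a time, for as long as some point of $M$ is farther than $\sqrt d\,h$ from all those chosen. Let $P_{r,h}$ be the Voronoi partition of the resulting finite set.

Each cell is a convex polytope between $\Ball(x_v,h/2)$ and $\Ball(x_v,\sqrt d\,h)$. Thus the family is regular, with $\zeta$ depending only on $d$. No point is added at distance greater than $(1+\sqrt d)h$ from $S$, and a cell is determined by the points within $2\sqrt d\,h$ of $x_v$. Hence every cell with $\dist(x_v,S)>(1+3\sqrt d)h$ is a lattice cube. For fixed $r$, the family $P_{r,h}$ is therefore polycrystalline, and the volume of its non-cubic cells tends to zero with $h$.

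\subsection{Convergence Analysis}\label{sec:conv}

We proceed in three steps. Lemma~\ref{lem:upper} identifies a control system that the graph can follow inside a grain. Proposition~\ref{prop:limit} shows that the wall offers no additional motion. We then compare this system with Eq.~(\ref{eq:sys}).

Consider a polycrystalline family. In a grain with axes $b_k$, put $\gamma_k(x)=(g_i(x)\cdot b_k)_{i=1}^n\in\R^n$. The \emph{split system} has a separate control $\beta_k\in\R^n$ for each axis:
\begin{equation}\label{eq:split}
\dot x=\sum_{k=1}^d\big(\beta_k\cdot\gamma_k(x)\big)b_k,\qquad|\beta|^2=\sum_k|\beta_k|^2 .
\end{equation}
On $S$ we set the right-hand side to zero. A split trajectory is an absolutely continuous curve that satisfies this equation a.e. Off $S$, the cometric is $G^\sharp=\sum_k|\gamma_k|^2b_kb_k^\intercal$, and Eq.~(\ref{eq:sys}) is the special case $\beta_1=\dots=\beta_d=u$.

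Let $v_h(x)$ be a cell containing $x$, and define
\[
\bar d(x,x')=\limsup_{h\to0}\W(v_h(x),v_h(x')).
\]
This function satisfies the triangle inequality, and $\bar d\le Cd_G$ by Proposition~\ref{prop:apriori}. Hence it is continuous, with a modulus depending only on the system and $\zeta$.

\begin{lemma}\label{lem:upper}
If a split trajectory with constant control $\beta$ goes from $x$ to $x'$ in time $\tau$ inside one grain, then $\bar d(x,x')\le\tau|\beta|$.
\end{lemma}

\begin{proof}
Rescale so that $\tau=1$. Let $X$ be the field in Eq.~(\ref{eq:split}) multiplied by a smooth cutoff $0\le\chi\le1$ that is compactly supported in the grain and equals $1$ near the trajectory. Transport a smooth positive probability density $\rho_0$ by $X$. Then
\[
\mu(t,v)=\int_{B_v}\rho_t,\qquad F(t,e)=\max\Big\{\int_{\sigma_e}\rho_tX\cdot\nn_e,0\Big\}
\]
solve Eq.~(\ref{eq:adv}), and each face carries flux in at most one direction.

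For small $h$, a face that carries flux separates two cubes and has $\nn_e=\pm b_k$ for some $k$. On it, $X\cdot\nn_e=\chi\sum_i\beta_{k,i}\,g_i\cdot\nn_e$. By the Cauchy--Schwarz inequality,
\[
F(t,e)\le h^d|\beta_k|\,a(e)\max_{\sigma_e}\rho_t .
\]
This face contributes at most $(1+o(1))|\beta_k|^2\mu(t,v)$ to Eq.~(\ref{eq:cost}), uniformly, where $v$ is the adjacent cube with outward normal $+b_k$. The total cost is thus at most $(1+o(1))|\beta|^2$. Proposition~\ref{prop:apriori} now gives
\[
\bar d(x,x')\le CW_G(\delta_x,\rho_0)+|\beta|+CW_G(\rho_1,\delta_{x'}).
\]
Let $\rho_0\to\delta_x$ weakly.
\end{proof}

\begin{proposition}\label{prop:limit}
Consider a polycrystalline family, a continuous metric $d'$ on $M$ with $2$-Wasserstein distance $W'$, and $\eta\ge0$. Suppose that
\begin{enumerate}
\item[(a)] $\bar d\le d'+\eta$, and
\item[(b)] every split trajectory on $[0,1]$ satisfies $d'(p(0),p(1))\le\|\beta\|_{L^2}+\eta$.
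\end{enumerate}
Then $\limsup_{h\to0}\sup_{\mu_0,\mu_1}|\W(\mu_0,\mu_1)-W'(\mu_0,\mu_1)|\le\eta$.
\end{proposition}

\begin{proof}
If $x_{v_h}\to x$ and $x_{w_h}\to x'$, then $\limsup\W(v_h,w_h)\le\bar d(x,x')$ by Proposition~\ref{prop:apriori}. By compactness and (a), $\W(v,w)\le d'(x_v,x_w)+\eta+o(1)$ uniformly. Eq.~(\ref{eq:convex}) and Minkowski's inequality give $\W\le W'+\eta+o(1)$.

For the opposite bound, compactness lets us assume that $\mu_0^h\to\mu_0$ and $\mu_1^h\to\mu_1$ weakly, and that $\W(\mu_0^h,\mu_1^h)^2\to E<\infty$. We must show that $W'(\mu_0,\mu_1)\le\sqrt E+\eta$. Take solutions $(\mu^h,F^h)$ with costs $E_h\to E$. Cancelling opposite fluxes does not increase the cost, so we may assume that each face carries flux in one direction at a time.

Define measures on $[0,1]\times M$ by $\rho^h=dt\otimes\mu^h(t)$ and
\[
\int\xi\cdot d\mathbf m^h=\int_0^1\sum_eF^h(t,e)\,\xi_e(t)\,dt .
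\]
Here $\xi$ is a continuous vector field, and $\xi_e$ is its line integral along the segment from $x_v$ to $x_w$. By Eq.~(\ref{eq:adv}), $\partial_t\rho^h+\nabla\cdot\mathbf m^h=0$ weakly, with endpoints $\mu_0^h,\mu_1^h$. We use $2F\xi_e\le F^2/(a^2\hat\mu)+a^2\hat\mu\,\xi_e^2$ and bound the harmonic mean by the arithmetic mean. This gives
\begin{equation}\label{eq:dual}
2\int\xi\cdot d\mathbf m^h\le E_h+\int_0^1\sum_v\mu^h(t,v)H_v(t)\,dt,\qquad
H_v=\frac12\sum_{e=(v\to w)}\max\{a(e),a(\bar e)\}^2\xi_e^2 .
\end{equation}
By Eq.~(\ref{eq:weights}), $H_v\le C|\xi(t,x_v)|^2+o(1)$ uniformly, and $H_v\le C\|\xi\|_\infty^2$. So the measures $\mathbf m^h$ are bounded. Along a subsequence, $(\rho^h,\mathbf m^h)$ converges to a solution $(\rho,\mathbf m)$ of the continuity equation with endpoints $\mu_0,\mu_1$. The limit satisfies $2\int\xi\cdot d\mathbf m\le E+C\int|\xi|^2d\rho$ for all $\xi$. Therefore $\mathbf m=V\rho$ with $V\in L^2(\rho)$, including on the wall.

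Next let $\xi$ be supported away from $S$. On a cubic face with normal $\pm b_k$ we have $h\,a(e)=|\gamma_k(x_v)|+O(h)$. Thus $H_v=\xi^\intercal G^\sharp\xi+o(1)$, and Eq.~(\ref{eq:dual}) yields
\[
\int\big(2\xi\cdot V-\xi^\intercal G^\sharp\xi\big)\,d\rho\le E .
\]
By density, this holds for all $\xi\in L^2(\rho)$ that vanish on $S$. Choose $\xi=(G^\sharp+\epsilon I)^{-1}V$ off $S$, and let $\epsilon\to0$. We obtain
\begin{equation}\label{eq:offwall}
\int_{x\notin S}L(x,V)\,d\rho\le E,\qquad L(x,q)=\sum_k\frac{(q\cdot b_k)^2}{|\gamma_k(x)|^2}.
\end{equation}
When $L(x,q)$ is finite, the control $\beta_k=(q\cdot b_k)\gamma_k/|\gamma_k|^2$ produces the velocity $q$ and has $|\beta|^2=L(x,q)$.

By superposition, $\rho_t$ is the law of $p(t)$ for a random absolutely continuous curve with $\dot p=V(t,p)$. Since $S$ is purely unrectifiable, $\dot p=0$ at almost every time spent on $S$, and we set $\beta=0$ at those times. By Eq.~(\ref{eq:offwall}), $p$ is almost surely a split trajectory, and $\mathbb E\|\beta\|_{L^2}^2\le E$. Its endpoints couple $\mu_0$ and $\mu_1$, so (b) gives $W'(\mu_0,\mu_1)\le\sqrt E+\eta$.
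\end{proof}

The case of a single grain describes the standard grid.

\begin{theorem}\label{thm:cart}
On the Cartesian grids of side $h=2\pi/m$, $m\to\infty$, we have $\sup|\W-W_{G^\sharp}|\to0$, where $G^\sharp$ is the diagonal part of $G$. These grids are consistent if and only if $G(x)$ is diagonal for every $x$.
\end{theorem}

\begin{proof}
Here $S=\emptyset$, and the split system is smooth and bracket-generating. Apply Proposition~\ref{prop:limit} with $d'=d_{G^\sharp}$ and $\eta=0$. Condition (b) is the definition of $d'$. Condition (a) follows from Lemma~\ref{lem:upper}, the density of piecewise constant controls, and the continuity of $\bar d$. Finally, $d_{G^\sharp}=d_G$ if and only if $G^\sharp=G$, by Eq.~(\ref{eq:recover}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the families $P_{r,h}$ of Section~\ref{sec:construct}, and write $\bar d_r$ for the corresponding functions $\bar d$. We verify (a) and (b) with $d'=d_G$ and with $\eta=\eta(r)\to0$ as $r\to0$.

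\emph{Comparison of the two systems.} Consider a grain with base point $c$. The vectors $\gamma_k(c)\in\R^n$ are mutually orthogonal, because $\gamma_k(c)\cdot\gamma_l(c)=b_k^\intercal G(c)b_l$. Let $\Pi_k$ be the orthogonal projection onto the span of $\gamma_k(c)$, which may be zero. If $\Pi_k\beta_k=\Pi_ku$ for all $k$, then throughout the grain
\begin{equation}\label{eq:compare}
\begin{split}
\Big|\sum_k(\beta_k\cdot\gamma_k(x))b_k-\sum_iu_ig_i(x)\Big|
&=\Big|\sum_k\big[(\beta_k-u)\cdot(\gamma_k(x)-\gamma_k(c))\big]b_k\Big|\\
&\le Cr(|u|+|\beta|).
\end{split}
\end{equation}
Given $\beta$, this applies to $u=\sum_k\Pi_k\beta_k$, and $|u|\le|\beta|$. Given $u$, it applies to $\beta_k=\Pi_ku$, and $|\beta|\le|u|$.

\emph{Condition (b).} Let $p$ be a split trajectory. We may assume that $\|\beta\|_{L^2}$ is at most the $d_G$-diameter of $M$. Define $u(t)$ as above when $p(t)\notin S$, and $u(t)=0$ otherwise. By Eq.~(\ref{eq:compare}) and Gronwall's inequality, the solution of Eq.~(\ref{eq:sys}) starting at $p(0)$ ends within $Cr$ of $p(1)$. Hence $d_G(p(0),p(1))\le\|\beta\|_{L^2}+\omega(Cr)$.

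\emph{Condition (a).} Fix a constant control $u$. Let $X=\sum_iu_ig_i$, with flow $e^{tX}$. We claim that
\begin{equation}\label{eq:arc}
\limsup_{r\to0}\bar d_r(x,e^Xx)\le|u| .
\end{equation}
In this step, constants may depend on $u$ but not on $r$. The claim is trivial if $X(x)=0$. Otherwise $|X|$ is bounded below near the arc $\{e^{tX}x:0\le t\le1\}$.

Fix $r$, and divide $[0,1]$ into steps of length $\tau$. Let $C_0$ bound $|X|$ and the speed of the split system for $|\beta|\le|u|$. We build a curve $p^\tau$ from $x$ as follows. If a step starts farther than $C_0\tau$ from $S$, follow the split system with $\beta_k=\Pi_ku$. Such a step stays in one grain, and costs at most $\tau|u|$ in $\bar d_r$ by Lemma~\ref{lem:upper}. In every other step follow $X$, which costs at most $C\tau$ by Proposition~\ref{prop:apriori}. If $T_\tau$ is the total duration of the steps of the second kind, then
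\[
\bar d_r(x,p^\tau(1))\le|u|+CT_\tau .
\]
By Eq.~(\ref{eq:compare}), $|\dot p^\tau-X(p^\tau)|\le Cr$ a.e. Along a sequence $\tau\to0$, the curves converge uniformly to a Lipschitz curve $p$ satisfying the same inequality. Gronwall's inequality gives $|p(t)-e^{tX}x|\le Cr$. For small $r$, it follows that $\dot p\ne0$ a.e., and so $p^{-1}(S)$ is a null set. The steps of the second kind lie in $\{t:\dist(p(t),S)\le2C_0\tau+\|p^\tau-p\|_\infty\}$. Since $S$ is closed, $T_\tau\to0$. Thus $\bar d_r(x,e^Xx)\le|u|+C\omega(Cr)$, which proves Eq.~(\ref{eq:arc}).

The triangle inequality extends Eq.~(\ref{eq:arc}) to piecewise constant controls. These are dense, and the functions $\bar d_r$ are equicontinuous because $\zeta$ does not depend on $r$. Hence $\limsup_{r\to0}\bar d_r\le d_G$ pointwise. Equicontinuity then gives $\bar d_r\le d_G+o(1)$ uniformly.

\emph{Choice of scales.} By Proposition~\ref{prop:limit}, for each admissible $r$ there is $h(r)>0$ such that, for $h\le h(r)$, the partition $P_{r,h}$ has $\err_h\le\eta(r)+r$ and non-cubic volume at most $r$. Let $r=r(h)$ tend to zero slowly enough that $h\le h(r(h))$.
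\end{proof}

\section{Examples}

\subsection{The Grushin System}
The periodic Grushin system has $g_1=[1\;0]^\intercal$ and $g_2=[0\;\sin x_1]^\intercal$. Its cometric is diagonal, so Cartesian grids are consistent by Theorem~\ref{thm:cart}. This agrees with the match between numerical and exact solutions reported for the Grushin plane in Ref.~\cite{EG}. Theorems~\ref{thm:normals} and \ref{thm:slip} do not apply, since the rank drops only on two circles.

\subsection{The Unicycle on a Cartesian Grid}
In the coordinates $(\theta,x,y)$, let $g_1=[1\;0\;0]^\intercal$ and $g_2=[0\;\cos\theta\;\sin\theta]^\intercal$. By Theorem~\ref{thm:cart}, the Cartesian graph cost converges to the transport cost of
\[
\dot\theta=u_1,\qquad\dot x=u_2\cos\theta,\qquad\dot y=u_3\sin\theta,
\]
which has three independent controls. At heading $\pi/4$, this vehicle moves sideways by a small distance $s$ at cost at most $\sqrt2\,s$. The unicycle needs at least $c\sqrt s$, by Eq.~(\ref{eq:vertical}). Refining the grid does not remove this discrepancy, whereas the partitions of Theorem~\ref{thm:main} do.

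\subsection{The Unicycle along a Flat Wall}
This example shows why the walls in our construction are not flat. Near the origin, let two cubic grids with a common corner at $0$ meet along the plane $\theta=0$. Align the upper and lower grids with the headings $+\varphi$ and $-\varphi$, where $0<\varphi\le\pi/4$. Their axes are eigenvectors of $G$ at $\theta=\pm\varphi$. For $|\theta|\le2\varphi$, split trajectories satisfy $|\dot y|\le2\varphi|\beta|$.

The cubes touching the wall form rows, bounded by the levels $s_\pm\in h\Z$ of $s_\pm=y\cos\varphi\mp x\sin\varphi$. Edges along a row have $a(e)\ge1/(2h)$. On the line $x=h/(4\sin\varphi)$ in the wall, $s_--s_+=h/2$. Consider the points of this line with $s_-\in h/4+(h/2)\Z$. They are at least $h/2$ apart, and consecutive ones share an upper or a lower row.

The disk of radius $h/4$ about such a point lies in one upper and one lower row, and meets at most two cubes of each. Some upper and lower cube therefore share an area of at least $\pi h^2/64$. The field $g_1$ gives this face $a(e)\ge\pi/(64h)$. By Eq.~(\ref{eq:edge}), mass passes from each point to the next at cost $O(h)$. Hence
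\[
\bar d\big(0,(0,0,s)\big)\le Cs
\]
for small $s>0$, with $C$ independent of $\varphi$. However well the two grids are aligned with the vehicle, the flat wall carries it sideways at a fixed speed.

\section{Conclusions and Future Directions}

For the graph formulation of Ref.~\cite{EG}, the partition decides which control system is approximated. A nonholonomic constraint of constant rank forces defects in every regular partition. When the defects are gathered near purely unrectifiable walls between small, well-aligned grains, they disappear from the limit, and the graph cost converges to the true cost.

Our construction gives no rate, because the relation between cell size and grain size comes from a compactness argument. It is open whether the order $\sqrt h$ allowed by Theorem~\ref{thm:slip} can be attained. We have also not treated domains with boundary or systems with drift. Drift needs a new idea: the proof of Proposition~\ref{prop:limit} uses the fact that resting on a wall is an admissible motion of zero cost, which is false in an ambient flow.

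\appendix
\section{Proof of Theorem \ref{thm:slip}}

\begin{proof}
Constants may now also depend on $x_*$, but not on $R$. Let $k$ be the rank of $\Delta$. Choose orthonormal coordinates $x=(y,z)\in\R^k\times\R^{d-k}$ with $x_*=0$ and $\Delta_0=\R^k\times\{0\}$. On a fixed ball $\Ball(0,R_0)$, the space $\Delta_x$ consists of the vectors
\[
X_q(x)=(q,Q(x)q),\qquad q\in\R^k,
\]
where $Q$ is smooth and $\|Q\|\le1$. By constancy of the rank, $X_q$ is a combination of the $g_i$ with coefficients bounded by $C|q|$. We write $X_1,\dots,X_k$ for the fields corresponding to the unit vectors $\mathbf e_1,\dots,\mathbf e_k$. Since $s_h(R)$ increases with $R$, we may assume $R\le R_0$.

For nearby cells define the \emph{offset}
\[
\alpha(v,w)=h^{-1}\big(z_w-z_v-Q(x_v)(y_w-y_v)\big).
\]
For an edge $e=(v\to w)$ we have $h\,a(e)|\alpha(v,w)|\le2\slip(e)$. For any three cells within $O(h)$ of each other,
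\begin{equation}\label{eq:cocycle}
\alpha(v,w')=\alpha(v,w)+\alpha(w,w')+O(h).
\end{equation}
Put $\epsilon_h=s_h(R)+h$, $K_0=2/\zeta$ and $K=2K_0+1$.

\emph{Step 1: offsets are either small or bounded away from zero.} We claim that there is $C_1$ such that the following hold for small $h$ and $x_v\in\Ball(0,R/2)$.
\begin{enumerate}
\item[(A)] For every $|q|\le Kh$, some cell $w$ has $|y_w-y_v-q|\le K_0h$ and $|\alpha(v,w)|\le C_1\epsilon_h$.
\item[(B)] If $|y_w-y_v|\le Kh$ and $|\alpha(v,w)|\le\zeta/4$, then $|\alpha(v,w)|\le C_1\epsilon_h$ and $\W(v,w)\le C_1h$.
\end{enumerate}
Apply Lemma~\ref{lem:packet} to $X_q$, extended to $M$ by a fixed cutoff, and to $f=|\alpha(v,\cdot)|$. Only values near $x_v$ matter. Here $\Lambda=O(h)$, so $e^\Lambda\le2$. On the relevant edges $e=(w\to w')$,
\[
|f(w')-f(w)|\le|\alpha(w,w')|+Ch,\qquad\int_{\sigma_e}|X_q\cdot\nn_e|\le Ch^{d+1}a(e).
\]
We may thus take $\kappa=C\epsilon_h$, and we obtain
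\begin{equation}\label{eq:meanoffset}
\sum_w|\alpha(v,w)|\,\rho(B_w)\le C\epsilon_h .
\end{equation}
Every cell with $\rho(B_w)>0$ has $|x_w-p(1)|\le2\zeta h+h/\zeta\le K_0h$, and the $y$-component of $p(1)$ is $y_v+q$. This proves (A).

For (B), take $q=y_w-y_v$. Then $|p(1)-x_w|\le h|\alpha(v,w)|+O(h^2)\le\zeta h/2$, so $\rho(B_w)\ge1/C$. Eq.~(\ref{eq:meanoffset}) gives the first bound. The second follows by taking $f=\W(v,\cdot)$ instead, for which $\kappa=Ch$.

\emph{Step 2: cells assemble into a sheet.} Fix $\epsilon_0=\zeta/(16C_1)$, and suppose that $s_h(R)\le\epsilon_0$ along a subsequence. Since the system is bracket-generating and $k<d$, the fields $X_i$ do not all commute on $\Ball(0,R/4)$. After relabeling, $[X_1,X_2](x')\ne0$ at some point $x'=(y',z')$ of this ball.

Let $\ell=R/(20(2K+1))$. We choose cells $v_{ij}$, $0\le i,j\le\ell/h$, with
\[
|y_{v_{ij}}-y'-h(i\mathbf e_1+j\mathbf e_2)|\le K_0h .
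\]
Start with a cell $v_{00}$ containing $x'$. Apply (A) successively along the row $j=0$, and then up each column, always aiming at the next grid point. This requires only $|q|\le(K_0+1)h$. Each step moves the marked point by at most $(2K+1)h$, so all marked points stay in $\Ball(0,R/2)$.

By construction, consecutive cells in a column or in the first row have offset at most $C_1\epsilon_h$. Suppose the same is true in row $j$. Applying Eq.~(\ref{eq:cocycle}) around three sides of a grid square gives, for small $h$,
\[
|\alpha(v_{i,j+1},v_{i+1,j+1})|\le3C_1\epsilon_h+Ch\le\zeta/4 .
\]
Property (B) improves this to $C_1\epsilon_h$. Thus the errors do not accumulate. By induction and (B), all consecutive cells $v,w$ in any row or column satisfy
\begin{equation}\label{eq:sheet}
|x_w-x_v|\le(2K+1)h,\qquad|\alpha(v,w)|\le C_1\epsilon_h,\qquad\W(v,w)\le C_1h .
\end{equation}
Along a further subsequence, the maps $(ih,jh)\mapsto x_{v_{ij}}$ converge uniformly to a Lipschitz map $\Sigma:[0,\ell]^2\to\R^d$. It has $\Sigma(0,0)=x'$, and the $y$-component of $\Sigma(s,t)$ is $y'+s\mathbf e_1+t\mathbf e_2$.

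\emph{Step 3: the sheet cannot be tangent to $\Delta$.} If all coordinate lines of $\Sigma$ were tangent to $\Delta$ a.e., they would be integral curves of $X_1$ and $X_2$. Then
\[
e^{sX_1}e^{tX_2}x'=\Sigma(s,t)=e^{tX_2}e^{sX_1}x'\qquad(0\le s,t\le\ell),
\]
and the mixed derivative at the origin would give $[X_1,X_2](x')=0$. We show that the failure of either lower bound on $s_h(R)$ leads to this contradiction.

Suppose $s_h(R)\to0$ along a subsequence, and carry out Step 2 along it. By Eq.~(\ref{eq:sheet}), the polygonal curves through the rows and columns are uniformly Lipschitz and satisfy $|\dot z-Q(x)\dot y|\le C\epsilon_h\to0$. Their limits are tangent to $\Delta$. This proves the first assertion of (1).

Suppose instead that the family is consistent and $\liminf s_h(R)<\epsilon_0$. The last bound in Eq.~(\ref{eq:sheet}) and the triangle inequality show that each coordinate line of $\Sigma$ is Lipschitz for $d_G$. By Eq.~(\ref{eq:vertical}), it is tangent to $\Delta$ wherever it is differentiable. This proves (2).

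\emph{Step 4: the error bound.} By the first assertion of (1), for all small $h$ there is an edge $e=(v\to w)$ whose slip is bounded below independently of $h$. Since $a(e)\le C/h$ and $|x_w-x_v|\le Ch$, we have both $a(e)\ge c/h$ and $\dist(x_w-x_v,\Delta_{x_v})\ge ch$ for some $c>0$. Eq.~(\ref{eq:edge}) gives $\W(v,w)=O(h)$, whereas Eq.~(\ref{eq:vertical}) gives $d_G(x_v,x_w)\ge c'\sqrt h$.
\end{proof}

\end{document}
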